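\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}

\title{Exact stationarity conditions for Beta and Dirichlet ARMA and ARFIMA models with an unbiased $x$-link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Three properties are desirable in an ARMA model for proportions: the usual logit link, a linear ARMA equation with martingale difference errors, and the classical stationarity condition. We obtain all three by changing the transformation applied to past observations. For Beta and Dirichlet observations with constant precision, exactly one transformation is unbiased for the logit of the mean. With this transformation and any strictly exogenous, stationary and ergodic covariates, a stationary solution exists if and only if the moving average weights are square summable. For coprime ARMA models of any order and dimension this is the classical root condition, and the solution is unique and geometrically ergodic given the covariates. For causal invertible ARFIMA models the condition is $d<1/2$. When $0<d<1/2$ there are finitely many ergodic solutions, each determined by its error covariance, and only one if $d$ is small or the model is Beta fractional noise. For identifiable, causal and invertible ARMA models whose covariates have an exponential moment, we also derive the asymptotics of the partial MLE and the null limit of a sequential change-point test.
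\end{abstract}

\section{Introduction}
Estimation and monitoring of a time series usually start from a stationary model. For compositional time series, whose observations are shares of a total, this first step has been difficult. The natural models are conditionally Beta or Dirichlet, and the logit of the conditional mean follows an ARMA recursion in transformed past observations. The transformation is called the $x$-link. Liu and Andrews \cite{LA24} observe that a logit $x$-link can trap the process at the boundary, and that the known martingale version of the model loses the explicit inverse link. They therefore use a bounded $x$-link. This gives ergodicity, but the transformed series does not satisfy a linear equation with martingale difference errors.

We show that no such compromise is needed. For precision $\tau>0$, define
\begin{equation}\label{eq:L}
L_\tau(x)=\int_0^\infty\Big\{e^{-\tau s}-(1-x+xe^s)^{-\tau}\Big\}\frac{ds}{s},\qquad 0<x\le1,
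\end{equation}
and use $L_\tau(x)-L_\tau(1-x)$ in place of $\log x-\log(1-x)$ as the $x$-link. The two are close when $\tau\min(x,1-x)$ is large, but the new one grows only like an iterated logarithm at the boundary. The errors then have conditional mean zero, and their conditional laws remain tight and nondegenerate however close the mean is to the boundary. This leads to a necessary and sufficient condition for stationarity, for all orders, all dimensions, and both short and long memory. Our results concern this $x$-link and a class with the same boundary growth. They are not statements about the logit $x$-link.

Section \ref{sec:lit} reviews earlier work. In Section \ref{sec:model}, we define the model and state the main result, Theorem \ref{thm:exact}. We then treat geometric ergodicity for ARMA models, the set of ergodic solutions under long memory, and parameter estimation. In Section \ref{sec:monitor}, we give the null limit of score-based monitoring for ARMA models, with a finite or infinite horizon. All proofs are in Section \ref{sec:app}.

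\section{Literature Review}\label{sec:lit}
One approach to compositional data fits Euclidean models to log-ratios \cite{Ait}. The other specifies a conditional distribution on the simplex, so that the mean of the composition is modeled directly. We follow the second approach, which builds on the GARMA models of \cite{BRS}.

The $\beta$ARMA model \cite{RC} and the $\beta$ARFIMA model \cite{Pumi19} use one function as both link and $x$-link. Their stationarity is described as an open subject in \cite{Pumi21}. The idea of matching the two functions so that the errors form a martingale difference sequence (MDS) is due to Zheng, Xiao and Chen \cite{ZXC}, and was carried over to Dirichlet data in \cite{ZC}. These papers are the closest to ours. They keep the logit $x$-link, change the link to a difference of digamma functions, and give sufficient conditions for stationarity. Katz \cite{Katz} keeps the usual link and centers only the moving average terms. That paper notes that primitive stationarity conditions for Dirichlet ARMA models are open beyond the cases in \cite{ZC}.

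Other results rely on truncation, boundedness or contraction. Truncated GARMA models are studied in \cite{WMH}. Bounded $x$-links are used for the Beta AR(1) model in \cite{LA24} and for the Beta AR($p$) model in \cite{LA25}. Franchi and Truquet \cite{FT} allow Dirichlet models with infinitely many lags, with a bounded $x$-link and autoregressive weights satisfying $\sum_j j\|A_j\|<\infty$. Conditions of contraction type, which allow exogenous variables, are given in \cite{GK,DNT}.

Several of our tools are borrowed. The integral identity behind \eqref{eq:L} is the two-point case of the identity of Cifarelli and Regazzini \cite{CR}, and the construction of unbiased estimators through Laplace transforms is classical \cite{WMI}. Geometric ergodicity rests on Harris' theorem in the form of \cite{HM}. Our long-memory argument is inspired by work on finite-alphabet chains, where uniqueness holds for square summable variations \cite{JO} and for variations of order $n^{-1/2}$ with a small enough constant \cite{BCJO}. Those theorems do not apply here, because our $x$-link is unbounded. We also use the monotone coupling of \cite{DL}. The monitoring scheme comes from \cite{HHKS,KT}, as applied in \cite{LA24}.

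We know of no earlier Beta or Dirichlet model with the logit link whose stationarity region has been shown to coincide with that of the linear ARMA or ARFIMA model.

\section{Generalized Beta and Dirichlet ARMA Model based on GLM}\label{sec:model}
Let $K\ge2$ and $\mathcal S=\{x\in(0,1)^K:\sum_i x_i=1\}$. The link is the multinomial logit
\[
g(\mu)=\big(\log(\mu_i/\mu_K)\big)_{i<K}.
\]
The Beta case is $K=2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $B$ for the backshift. The constants $c,C>0$ and $\kappa\in(0,1)$ may change from line to line. We first recall the two standard models.

\medskip\noindent\textbf{$\beta$ARMA from \cite{RC}}\\
The link and the $x$-link both equal $g$. The likelihood is explicit, but the error $g(X_t)-g(\mu_t)$ has a conditional mean that is unbounded as a function of $\mu_t$.

\medskip\noindent\textbf{Martingalized ARMA from \cite{ZXC,ZC}}\\
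The $x$-link is $g$ and the link is $\mu\mapsto\E_\mu g(X)$. The errors form an MDS, but their conditional variance is unbounded and the link must be inverted numerically.

\medskip\noindent\textbf{Generalized Dirichlet ARMA($p,q$) and general filters}\\
Let $\{W_t\}$ be the covariates, let $\A:\mathcal S\to\R^{K-1}$ be an $x$-link, and put
\[
\F_t=\sigma(W_s,\ s\in\mathbb Z;\ X_s,\lambda_s,\ s\le t).
\]
The model is
\begin{equation}\label{eq:model}
X_t\mid\F_{t-1}\sim\mathrm{Dirichlet}(\tau\mu_t),\qquad g(\mu_t)=\lambda_t=b_t+\zeta_t,\qquad b_t=\varphi_0+\phi W_t .
\end{equation}
Conditioning on the whole covariate path expresses strict exogeneity. Define the error $r_t=\A(X_t)-\lambda_t$ and the centered series $V_t=\A(X_t)-b_t=\zeta_t+r_t$. In the ARMA($p,q$) model,
\begin{equation}\label{eq:arma}
\zeta_t=\sum_{i=1}^p\Phi_iV_{t-i}+\sum_{j=1}^q\Theta_jr_{t-j}.
\end{equation}
Equivalently, $\Phi(B)V_t=\Theta(B)r_t$ with $\Phi(z)=I-\sum_i\Phi_iz^i$ and $\Theta(z)=I+\sum_j\Theta_jz^j$. We call $\Phi$ and $\Theta$ \emph{coprime} if $[\Phi(z),\Theta(z)]$ has full row rank for every complex $z$. For a general filter $\Psi(z)=\sum_{j\ge0}\Psi_jz^j$ with $\Psi_0=I$, we require instead
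\begin{equation}\label{eq:filter}
\zeta_t=\sum_{j\ge1}\Psi_jr_{t-j},
\end{equation}
where the series converges in probability.

A \emph{stationary solution} is a strictly stationary process $\{(W_t,X_t,\lambda_t)\}_{t\in\mathbb Z}$ that satisfies \eqref{eq:model} together with \eqref{eq:arma} or \eqref{eq:filter}. Solutions with the same law are identified.

\subsection{The unbiased $x$-link}
Put $\ell(x)=\log(e/x)$. We call $\A$ \emph{admissible} if $\A(x)=(L(x_i)-L(x_K))_{i<K}$ for a continuously differentiable function $L$ on $(0,1]$ with
\begin{equation}\label{eq:adm}
|L(x)+\log\ell(x)|\le C,\qquad c\le x\,\ell(x)L'(x)\le C .
\end{equation}
Let $\A_\tau$ be the $x$-link obtained from $L_\tau$ in \eqref{eq:L}.

\begin{lemma}\label{lem:link}
Up to a null set, $\A_\tau$ is the only function satisfying $\E\A(X)=g(\mu)$ for all $\mu\in\mathcal S$, where $X\sim\mathrm{Dirichlet}(\tau\mu)$. It is admissible, and
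\[
0\le L_\tau(x)-\log x\le\frac1{2(\tau x-1)}\qquad\text{whenever }\tau x>1 .
\]
\end{lemma}
The proof is given in Section \ref{app:link}.

At the precision $\tau\approx2800$ fitted to Covid-19 positivity rates in \cite{LA24}, $\A_\tau$ is within $0.01$ of the logit on $[0.02,0.98]$. Evaluating $\A_\tau$ requires one-dimensional integrals, but no inversion. There are also elementary admissible choices, such as $L(x)=-\log\log(1+\epsilon/x)$ with $\epsilon>0$. For $K=2$ this gives
\begin{equation}\label{eq:soft}
\A(x)=\log\frac{\log(1+\epsilon/(1-x))}{\log(1+\epsilon/x)},
\end{equation}
which is free of $\tau$ and tends to the logit as $\epsilon\to0$.

The iterated logarithm has a simple explanation. For small $\mu_i$, the variable $\log(1/X_i)$ is approximately exponential with mean $1/(\tau\mu_i)$. A second logarithm turns this scale family into a location family. The next lemma gives bounds that hold over the whole simplex.

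\begin{lemma}\label{lem:errors}
Let $\A$ be admissible and $\tau>0$. Then $\A$ is a diffeomorphism from $\mathcal S$ onto $\R^{K-1}$. Let $X$ have law $P_\lambda=\mathrm{Dirichlet}(\tau g^{-1}(\lambda))$, and let $p_\lambda$ be the density of $r=\A(X)-\lambda$. With constants independent of $\lambda$ and $\lambda'$:

(a) $\E e^{c|r|}\le C$;

(b) for each $R$ there is $c_R>0$ such that $p_\lambda(u)\ge c_R$ for $|u|\le R$;

(c) the Kullback--Leibler divergence satisfies $\mathrm{KL}(P_\lambda,P_{\lambda'})\le C(e^{2|\lambda-\lambda'|}-1)^2$.
\end{lemma}
The proof is given in Section \ref{app:errors}. Parts (a) and (b) imply $cI\le\E rr^T\le CI$.

\subsection{Stationarity and ergodicity}
\begin{assumption}\label{as:W}
The $\R^l$-valued process $\{W_t\}$ is strictly stationary and ergodic.
\end{assumption}
No moment, boundedness or Markov condition is imposed on the covariates.

\begin{theorem}\label{thm:exact}
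Let Assumption \ref{as:W} hold, let $\tau>0$ and $K\ge2$, and take $\A=\A_\tau$.

(a) The model with filter \eqref{eq:filter} has a stationary solution if and only if
\[
\sum_{j\ge0}\|\Psi_j\|^2<\infty .
\]
In that case it has an ergodic solution. In every stationary solution, $\{r_t\}$ is an MDS with a positive definite covariance matrix $\Sigma$, and $\A_\tau(X_t)=b_t+\sum_{j\ge0}\Psi_jr_{t-j}$ in $L^2$.

(b) If $\Phi$ and $\Theta$ are coprime, the ARMA model \eqref{eq:arma} has a stationary solution if and only if $\det\Phi(z)\ne0$ for all $|z|\le1$.
\end{theorem}
The proof is given in Section \ref{app:exact}.

\begin{remark}
The condition involves neither the precision nor the covariates. For $K=2$, the autocorrelation of $V_t$ at lag $h$ is $\sum_j\Psi_j\Psi_{j+h}/\sum_j\Psi_j^2$. By Wold's decomposition, the autocorrelation function of every purely nondeterministic stationary process is therefore attained on the $x$-link scale, at every precision.
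\end{remark}

For ARMA models we can say more, for every admissible $x$-link. Suppose that $\det\Phi(z)\ne0$ for $|z|\le1$, and let $\Psi=\Phi^{-1}\Theta$. Take a minimal realization $\Psi_j=HF^{j-1}J$, $j\ge1$. Then $F$ has spectral radius less than one and $(F,J)$ is controllable \cite{HD}. The model has the state space form
\begin{equation}\label{eq:state}
\zeta_t=H\xi_t,\qquad \xi_{t+1}=F\xi_t+Jr_t .
\end{equation}
For a fixed covariate path $w$, this is a time-inhomogeneous Markov chain. Let $P^w_{t,t+n}$ be its transition kernel from time $t$ to time $t+n$.

\begin{theorem}\label{thm:geometric}
Let Assumption \ref{as:W} hold, let $\tau>0$, and let $\A$ be admissible.

(a) If $\det\Phi(z)\ne0$ for $|z|\le1$, then for every $\Theta$ the ARMA model has exactly one stationary solution, and it is ergodic. Uniformly in $w$ and $t$,
\begin{equation}\label{eq:tv}
\|P^w_{t,t+n}(\xi,\cdot)-P^w_{t,t+n}(\xi',\cdot)\|_{TV}\le C(1+|\xi|+|\xi'|)\kappa^n .
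\end{equation}
The absolute regularity coefficients satisfy $\beta_{(W,X)}(2n)\le\beta_W(n)+C\kappa^n$.

(b) If $\Phi$ and $\Theta$ are coprime and $\det\Phi$ has a zero with $|z|<1$, there is no stationary solution.
\end{theorem}
The proof is given in Section \ref{app:geometric}. Thus the elementary $x$-link \eqref{eq:soft} also has the classical stationarity region, except possibly for roots on the unit circle.

\subsection{Long memory}
The ARFIMA($p,d,q$) model is \eqref{eq:filter} with
\begin{equation}\label{eq:arfima}
\Psi(z)=(1-z)^{-d}\Phi(z)^{-1}\Theta(z),\qquad \det\Phi(z)\det\Theta(z)\ne0\ \text{ for }|z|\le1 .
\end{equation}
By Theorem \ref{thm:exact}, with $\A=\A_\tau$ it has a stationary solution exactly when $d<1/2$. Uniqueness is harder, because the law of each error depends on the entire past. The natural bound on the relative entropy between the futures of two different pasts diverges logarithmically. We show that, for suitably coupled pasts, the coefficient of the logarithm is controlled by the difference between the two error covariances.

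\begin{theorem}\label{thm:long}
Let Assumption \ref{as:W} hold, take $\A=\A_\tau$, and let $\Psi$ be given by \eqref{eq:arfima} with $0<d<1/2$.

(a) There is $c_*>0$, depending only on $(\tau,K)$, such that the error covariances of any two distinct ergodic solutions satisfy
\[
\|\Sigma^{1/2}-(\Sigma')^{1/2}\|^2\ge\frac{c_*}{d\tan(\pi d)} .
\]

(b) The number of ergodic solutions is finite. There is $d_0>0$, depending only on $(\tau,K)$, such that the stationary solution is unique when $d<d_0$.

(c) If $K=2$ and $p=q=0$, the stationary solution is unique for every $d\in(0,1/2)$.
\end{theorem}
The proof is given in Section \ref{app:long}. We do not know whether uniqueness holds for all ARFIMA parameters.

\subsection{Parameter estimation}
We now consider the ARMA model with $\A=\A_\tau$ and unknown parameter $\eta=(\tau,\beta)$. The coefficients $(\varphi_0,\phi,\Phi_i,\Theta_j)$ are twice continuously differentiable functions of $\beta$. The data come from the stationary solution at $\eta_0=(\tau_0,\beta_0)$.

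\begin{assumption}\label{as:est}
(a) The parameter space $\Xi$ is compact and $\eta_0$ is an interior point. Throughout $\Xi$, we have $\tau>0$ and $\det\Phi(z)\det\Theta(z)\ne0$ for $|z|\le1$.

(b) The map $\beta\mapsto(\varphi_0,\phi,\Psi_1,\Psi_2,\dots)$ has an injective differential at $\beta_0$, and no other $\beta$ gives the same value as $\beta_0$.

(c) $\mathrm{Var}(W_t)$ is nonsingular, and $\E e^{c|W_t|}<\infty$ for some $c>0$.
\end{assumption}
Part (b) is the usual identifiability condition for linear ARMA models.

For a given $\eta$, compute $\tilde\lambda_t(\eta)$ from \eqref{eq:model} and \eqref{eq:arma}, starting with $V_s=r_s=0$ for $s\le0$. With $\tilde\mu_t=g^{-1}(\tilde\lambda_t)$, the partial log-likelihood term is, up to a quantity free of $\eta$,
\[
\tilde\Lambda_t(\eta)=\log\Gamma(\tau)+\sum_{i=1}^K\big\{\tau\tilde\mu_{t,i}\log X_{t,i}-\log\Gamma(\tau\tilde\mu_{t,i})\big\}.
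\]
The partial MLE $\hat\eta$ maximizes $\sum_{t=1}^m\tilde\Lambda_t(\eta)$ over $\Xi$. Let $\lambda_t(\eta)$ and $\Lambda_t(\eta)$ be the versions computed from the infinite past. The scores are $\tilde G_t=\nabla\tilde\Lambda_t$ and $G_t=\nabla\Lambda_t$. These derivatives include the dependence of the $x$-link on $\tau$.

\begin{theorem}\label{thm:mle}
Under Assumptions \ref{as:W} and \ref{as:est}, $\I=\E G_1(\eta_0)G_1(\eta_0)^T$ is finite and positive definite. As $m\to\infty$,
\[
\hat\eta\overset{a.s.}{\to}\eta_0,\qquad
\sqrt m(\hat\eta-\eta_0)\overset{\mathcal D}{\to}N(0,\I^{-1}),\qquad
\hat\I:=\frac1m\sum_{t=1}^m\tilde G_t(\hat\eta)\tilde G_t(\hat\eta)^T\overset{a.s.}{\to}\I .
\]
\end{theorem}
The proof is given in Section \ref{app:mle}.

\section{Sequential change-point detection and the asymptotic results under the null hypothesis}\label{sec:monitor}
\subsection{Monitoring procedure}
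The first $m$ observations give $\hat\eta$ and $\hat\I$. Fix $\gamma\in[0,1/2)$ and a horizon $N\in(0,\infty]$. After $k$ further observations, compute
\[
S_{m,k}=\sum_{t=m+1}^{m+k}\tilde G_t(\hat\eta),\qquad
w(m,k)=m^{-1/2}\Big(1+\frac km\Big)^{-1}\Big(\frac k{m+k}\Big)^{-\gamma}.
\]
An alarm is raised at the first $k\le Nm$ for which $w^2(m,k)S_{m,k}^T\hat\I^{-1}S_{m,k}$ exceeds a threshold. Under the null hypothesis $H_0$, all observations come from the stationary solution at $\eta_0$.

\subsection{Asymptotic results under the null hypothesis}
\begin{theorem}\label{thm:null}
Under Assumptions \ref{as:W} and \ref{as:est} and under $H_0$,
\[
\sup_{1\le k\le Nm}w^2(m,k)S_{m,k}^T\hat\I^{-1}S_{m,k}\ \overset{\mathcal D}{\to}\ \sup_{0<u\le N/(N+1)}\frac{|\mathbb B(u)|^2}{u^{2\gamma}} .
\]
Here $\mathbb B$ is a standard Wiener process with the dimension of $\eta$, and $N/(N+1)$ means $1$ when $N=\infty$.
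\end{theorem}
The proof is given in Section \ref{app:null}. The threshold depends only on $\gamma$, $N$, the level and the number of parameters.

\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma \ref{lem:link}}\label{app:link}
Write $Q(x,s)=(1-x+xe^s)^{-\tau}$. A component $X_i$ has law $\mathrm{Beta}(a,\tau-a)$ with $a=\tau\mu_i$, so $\E X_i^n=(a)_n/(\tau)_n$ in rising factorials. The binomial series gives $\E(1+zX_i)^{-\tau}=(1+z)^{-a}$ for $|z|<1$, and by analyticity for all $z>-1$. Taking $z=e^s-1$,
\begin{equation}\label{eq:CR}
\E Q(X_i,s)=e^{-\tau\mu_is}.
\end{equation}
The integrand in \eqref{eq:L} is nonpositive. Tonelli's theorem and Frullani's integral therefore give
\[
\E L_\tau(X_i)=\int_0^\infty(e^{-\tau s}-e^{-\tau\mu_is})\frac{ds}s=\log\mu_i .
\]
Hence $\A_\tau$ is unbiased. For fixed $\tau$, the Dirichlet laws form an exponential family with the one-to-one statistic $g(x)$. The natural parameter $(\tau\mu_i)_{i<K}$ ranges over an open set, so the family is complete. This gives uniqueness.

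Next, $e^{xs}\le1-x+xe^s\le\exp\{x(e^s-1)\}$. With $y=\tau x>1$, it follows that
\[
0\le L_\tau(x)-\log x=\int_0^\infty\{e^{-ys}-Q(x,s)\}\frac{ds}s
\le y\int_0^\infty e^{-ys}(e^s-1-s)\frac{ds}s=\sum_{n\ge2}\frac{y^{1-n}}n .
\]
The last sum is at most $1/(2(y-1))$.

For admissibility, differentiate \eqref{eq:L} and substitute $u=x(e^s-1)$. This gives
\[
xL_\tau'(x)=\E\frac{1-e^{-T}}{T},\qquad T=\log(1+U/x),
\]
where $U$ has density $\tau(1+u)^{-\tau-1}$ on $(0,\infty)$. Since $0\le1-(1+T)e^{-T}\le\min(1,T^2/2)$,
\[
0\le\frac{1-e^{-T}}T-\frac1{1+T}\le\frac2{(1+T)^2}.
\]
Also $|1+T-\ell(x)|=|\log(x+U)|\le M:=\log2+|\log U|$. Thus $(1+T)/\ell(x)$ lies between $(1+M)^{-1}$ and $1+M$. All moments of $M$ are finite, so
\[
xL_\tau'(x)\ge\frac c{\ell(x)},\qquad \Big|xL_\tau'(x)-\frac1{\ell(x)}\Big|\le\frac C{\ell(x)^2}.
\]
These bounds give the second condition in \eqref{eq:adm}. The first follows by integration, because $L_\tau(1)=0$ and $\int_0^1dx/(x\ell(x)^2)=1$.

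\subsection{Proof of Lemma \ref{lem:errors}}\label{app:errors}
The function $L$ is an increasing bijection from $(0,1]$ onto $(-\infty,L(1)]$. Given $y\in\R^{K-1}$, put $y_K=0$. On its domain, $s\mapsto\sum_iL^{-1}(y_i+s)$ increases continuously from $0$ to a value above $1$. It takes the value $1$ exactly once, so $\A$ is bijective. In the coordinates $(x_i)_{i<K}$, its Jacobian determinant satisfies
\begin{equation}\label{eq:jac}
0<\Big(\prod_{i=1}^KL'(x_i)\Big)\sum_{i=1}^K\frac1{L'(x_i)}\le C\prod_{i=1}^K\frac1{x_i\ell(x_i)} .
\end{equation}
Hence $\A$ is a diffeomorphism.

(a) Put $\mu=g^{-1}(\lambda)$, $a_i=\tau\mu_i$ and $Y_i=\mu_i\ell(X_i)$. Then
\begin{equation}\label{eq:Y}
\E e^{\tau Y_i/2}\le e^{\tau/2}\E X_i^{-a_i/2}
=\frac{2e^{\tau/2}\,\Gamma(1+a_i/2)\Gamma(\tau)}{\Gamma(1+a_i)\Gamma(\tau-a_i/2)}\le C .
\end{equation}
For the lower tail, let $s=y/\mu_i$. The event $Y_i\le y$ requires $s\ge1$ and $X_i\ge e^{1-s}$. On this event $X_i(e^s-1)\ge1$, so $1-Q(X_i,s)\ge1-2^{-\tau}$. By Markov's inequality and \eqref{eq:CR},
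\[
P(Y_i\le y)\le\frac{1-e^{-\tau y}}{1-2^{-\tau}}\le Cy .
\]
Therefore $\E e^{|\log Y_i|/2}\le C$. By \eqref{eq:adm}, $r_i=\log Y_K-\log Y_i+O(1)$, and (a) follows.

(b) Let $|u|\le R$, $u_K=0$ and $x=\A^{-1}(\lambda+u)$. Then $L(x_i)-\log\mu_i=u_i+s$ for a number $s$ common to all $i$. An index with $\mu_i\ge1/K$ gives $s\le L(1)+\log K+R$. An index with $x_i\ge1/K$ gives $s\ge L(1/K)-R$. By \eqref{eq:adm}, all the numbers $y_i=\mu_i\ell(x_i)$ lie in a compact subset of $(0,\infty)$ that does not depend on $\lambda$. The Dirichlet density at $x$ is
\[
\Gamma(\tau)\prod_i\frac{a_ix_i^{a_i-1}}{\Gamma(1+a_i)}\ge c\prod_i\frac{\mu_i}{x_i}e^{-\tau y_i}.
\]
Dividing by the Jacobian in \eqref{eq:jac} gives $p_\lambda(u)\ge c\prod_iy_ie^{-\tau y_i}\ge c_R$.

(c) Let $a_i'$ be the shape parameters at $\lambda'$. Since $\sum_ia_i=\sum_ia_i'$,
\[
\mathrm{KL}(P_\lambda,P_{\lambda'})=\sum_i\big\{\log\Gamma(a_i')-\log\Gamma(a_i)-(a_i'-a_i)(\log\Gamma)'(a_i)\big\}.
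\]
We have $(\log\Gamma)''(a)\le C/a^2$ on $(0,\tau]$ and $|\log(a_i'/a_i)|\le2|\lambda-\lambda'|$. Taylor's formula gives (c).

\subsection{Proof of Theorem \ref{thm:exact}}\label{app:exact}
By Lemmas \ref{lem:link} and \ref{lem:errors}, every solution satisfies
\begin{equation}\label{eq:mds}
\E(r_t\mid\F_{t-1})=0,\qquad cI\le\E(r_tr_t^T\mid\F_{t-1})\le CI,\qquad \E(|r_t|^4\mid\F_{t-1})\le C,
\end{equation}
with constants depending only on $(\tau,K)$.

\emph{Necessity.} Write $V_n=M_n+N_n$, where $N_n=\sum_{j<n}\Psi_jr_{n-j}$ and $M_n$ is $\F_0$-measurable. Let $s_n^2=\sum_{j<n}\|\Psi_j\|^2$. By \eqref{eq:mds} and Burkholder's inequality,
\[
\E(|V_n|^2\mid\F_0)\ge|M_n|^2+cs_n^2,\qquad \E(|V_n|^4\mid\F_0)\le C(|M_n|^2+s_n^2)^2 .
\]
The Paley--Zygmund inequality gives $P(|V_n|\ge cs_n)\ge c$ for all $n$. In a stationary solution the law of $V_n$ does not depend on $n$, so $s_n$ is bounded.

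\emph{Sufficiency.} Set $r_t=\zeta_t=0$ for $t\le0$ and generate the model recursively for $t\ge1$. By orthogonality, for all $t$ and all $h\ge0$,
\begin{equation}\label{eq:tail}
\E\Big|\zeta_t-\sum_{j=1}^h\Psi_jr_{t-j}\Big|^2\le C\sum_{j>h}\|\Psi_j\|^2 .
\end{equation}
Average the laws of $\{(W_{s+t},\zeta_{s+t},r_{s+t})\}_{t\in\mathbb Z}$ over $s=1,\dots,n$. The coordinates are tight, so these averages have a weak limit point in the product topology. The limit is stationary and has the prescribed covariate law. It satisfies \eqref{eq:tail} by lower semicontinuity, and hence satisfies \eqref{eq:filter}.

Let $f$ be bounded and continuous. Let $Z$ be a bounded continuous function of finitely many covariates and finitely many of $(\zeta_u,r_{u-1})$, $u\le t$. The identity
\begin{equation}\label{eq:test}
\E\{Zf(r_t)\}=\E\Big\{Z\int f(v)\,p_{b_t+\zeta_t}(v)\,dv\Big\}
\end{equation}
holds under every shift with $s+t\ge1$. The map $\lambda\mapsto\int fp_\lambda$ is bounded and continuous, so \eqref{eq:test} passes to the limit. Thus $X_t=\A_\tau^{-1}(b_t+\zeta_t+r_t)$ satisfies \eqref{eq:model}.

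\emph{Ergodic components.} We claim that almost every ergodic component of a stationary solution is a solution. Invariant events belong to $\F_{t-1}$ up to null sets, since cylinder approximations can be shifted into the past. Hence \eqref{eq:test} holds conditionally on the invariant $\sigma$-field, simultaneously for a countable determining family of pairs $(Z,f)$. Almost every component has the prescribed covariate law, because that law is ergodic.

The partial sums in \eqref{eq:filter} converge to $\zeta_t$ almost surely along a subsequence, and therefore do so in almost every component. In each such component they also converge in $L^2$, by \eqref{eq:mds}. This proves the claim and part (a).

\emph{The ARMA model.} Let $\Psi$ be the power series of $\Phi^{-1}\Theta$ at zero. Iterating \eqref{eq:arma} gives the same decomposition $V_n=M_n+N_n$. Stationarity therefore forces $\sum_j\|\Psi_j\|^2<\infty$, so the rational function $\Psi$ has no pole in the closed unit disk. If $v^T\Phi(z_0)=0$ with $v\ne0$ and $|z_0|\le1$, then $v^T\Theta(z_0)=v^T\Phi(z_0)\Psi(z_0)=0$. This contradicts coprimeness. Conversely, under the root condition the $\Psi_j$ decay geometrically, and the solution from (a) satisfies \eqref{eq:arma}.

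\subsection{Proof of Theorem \ref{thm:geometric}}\label{app:geometric}
(a) We use Theorem 1.3 of \cite{HM}. Suppose that a kernel $P$ and a function $v\ge0$ satisfy $Pv\le v/2+C_0$. Suppose also that $P(x,\cdot)\ge\alpha\nu$ on $\{v\le R_0\}$, where $R_0>4C_0$, $\alpha>0$ and $\nu$ is a probability measure. Then $P$ is a strict contraction on probability measures in the total variation norm weighted by $1+\delta v$. The number $\delta>0$ and the contraction factor depend only on $(C_0,R_0,\alpha)$.

Choose $n_0$ at least the dimension of $\xi_t$, with $\|F^{n_0}\|\le1/2$. Then
\[
\xi_{t+n_0}=F^{n_0}\xi_t+T(r_t,\dots,r_{t+n_0-1}),
\]
where the linear map $T$ is onto by controllability. Lemma \ref{lem:errors}(a) gives the drift condition with $v(\xi)=|\xi|$. By Lemma \ref{lem:errors}(b), the joint density of these $n_0$ errors is at least $c_R^{n_0}$ on the ball of radius $R$. For $R$ large, the density of $\xi_{t+n_0}$ is therefore bounded below on the unit ball, uniformly over $|\xi_t|\le R_0$. None of these constants depends on $w$ or $t$. So all kernels $P^w_{t,t+n_0}$ contract the same norm by the same factor, which proves \eqref{eq:tv}.

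Start the chain from $0$ at time $t-n$. Its first moments are uniformly bounded, so by \eqref{eq:tv} the law of $\xi_t$ converges in total variation as $n\to\infty$. The limit $\pi_t(w)$ depends measurably on $(w_s)_{s<t}$ only. These limits are consistent with the kernels and commute with time shifts. They define a stationary solution of \eqref{eq:model} and \eqref{eq:state}. Iterating \eqref{eq:state} gives $V_t=\Psi(B)r_t$, so \eqref{eq:arma} holds.

Conversely, any stationary solution of \eqref{eq:arma} satisfies $V_t=\Psi(B)r_t$ by the root condition. Its state $\xi_t=\sum_{j\ge1}F^{j-1}Jr_{t-j}$ has $\E(|\xi_t|\mid W)\le C$. By \eqref{eq:tv}, the conditional law of $\xi_t$ given $W$ is $\pi_t(W)$. This proves uniqueness. Ergodic components are again solutions, by the argument using \eqref{eq:test}, so the solution is ergodic.

For the mixing bound, condition on $\F_0$. By \eqref{eq:tv}, the law of $(X_t)_{t\ge2n}$ is within $C(1+|\xi_1|)\kappa^n$ of the law obtained by restarting from $0$ at time $n$. The latter depends only on $(W_t)_{t\ge n}$. The law of $(X_t)_{t\le0}$ given $W$ depends only on $(W_t)_{t\le0}$. Hence the joint law of past and future is within $C\kappa^n$ of one obtained by applying separate Markov kernels to $(W_t)_{t\le0}$ and $(W_t)_{t\ge n}$. Such kernels cannot increase the absolute regularity coefficient.

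(b) Take $0<|z_0|<1$ and $v\ne0$ with $v^T\Phi(z_0)=0$. By coprimeness, $h^T=v^T\Theta(z_0)\ne0$. There are row vectors of polynomials $f_1,f_2$ such that
\[
v^T\Phi(z)=(1-z/z_0)f_1(z),\qquad v^T\Theta(z)-h^T=(1-z/z_0)f_2(z).
\]
Then $u_t=f_1(B)V_t-f_2(B)r_t$ satisfies $u_t-u_{t-1}/z_0=h^Tr_t$. Stationarity gives $u_0=-\sum_{j\ge1}z_0^jh^Tr_j$. Conditioning on $\F_0$ and using Lemma \ref{lem:errors}(a), we get $|u_0|\le C$ almost surely. So $h^Tr_t$ is bounded, which contradicts Lemma \ref{lem:errors}(b).

\subsection{Proof of Theorem \ref{thm:long}}\label{app:long}
We compare two solutions $P$ and $P'$ that share the covariate path. The symbol $\Delta$ denotes an unprimed quantity minus its primed version.

\medskip\noindent\emph{Step 1: the influence of the past.}
Let $a_j$, $e_j$ and $c_j$ be the coefficients of $(1-z)^{-d}$, $(1-z)^d$ and $(1-z)^{d-1}$. For $t\ge1$ and $i\ge0$,
\begin{equation}\label{eq:h}
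h_{t,i}:=\sum_{j=0}^{t-1}e_ja_{t+i-j}=\frac{c_{t-1}(i+1)a_{i+1}}{t+i}.
\end{equation}
This follows by induction on $t$ with $t+i$ fixed, using $(i+1)a_{i+1}=(i+d)a_i$, $c_t-c_{t-1}=e_t$ and $te_t=-dc_{t-1}$. Since $c_t\sim t^{-d}/\Gamma(1-d)$ and $ia_i\sim i^d/\Gamma(d)$,
\begin{equation}\label{eq:theta}
t\sum_{i\ge0}h_{t,i}^2\ \to\ \frac{\sin^2(\pi d)}{\pi^2}\int_0^\infty\frac{u^{2d}}{(1+u)^2}\,du=\frac{d\tan(\pi d)}\pi=:\theta_d .
\end{equation}
Put $U_t=(1-B)^{-d}r_t$, so that $\Phi(B)V_t=\Theta(B)U_t$. Separating positive and nonpositive times in the series for $U_t$ gives
\begin{equation}\label{eq:diff}
\Delta r_t=\sum_{j=0}^{t-1}e_j\Delta U_{t-j}-\sum_{i\ge0}h_{t,i}\Delta r_{-i},\qquad t\ge1 .
\end{equation}

Now append the same observations $x_1,x_2,\dots$ to both pasts. Then $\Delta V_t=0$ and $\Delta\lambda_t=-\Delta r_t$ for $t\ge1$. Since $\Theta$ is invertible, $|\Delta U_t|\le CM\kappa^t$. Here $M$ is a sum of finitely many $|\Delta V_s|$ and $|\Delta U_s|$ with $s\le0$, and $\E M^4\le C$. Using $|e_j|\le Cj^{-1-d}$, we obtain
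\begin{equation}\label{eq:dlambda}
\Delta\lambda_t=\sum_{i\ge0}h_{t,i}\Delta r_{-i}+O(Mt^{-1-d}).
\end{equation}
This difference depends only on the two pasts, and not on the appended observations.

Let $\mathcal K_n$ be the Kullback--Leibler divergence of the conditional law of $(X_1,\dots,X_n)$ given the first past from that given the second. The chain rule and Lemma \ref{lem:errors}(c) give $\mathcal K_n\le C\sum_{t\le n}(e^{2|\Delta\lambda_t|}-1)^2$. Burkholder's inequality, applied to each past separately, gives $\E|\Delta\lambda_t|^4\le Ct^{-2}$ under any coupling. So $\sum_t|\Delta\lambda_t|^4=O_p(1)$, and the terms with $|\Delta\lambda_t|>1$ contribute $O_p(1)$ in total. Therefore
\begin{equation}\label{eq:KL}
\mathcal K_n\le C_1\sum_{t\le n}|\Delta\lambda_t|^2+O_p(1),
\end{equation}
where $C_1$ depends only on $(\tau,K)$ and the $O_p(1)$ term is uniform over $n$ and over couplings.

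\medskip\noindent\emph{Step 2: coupling the pasts.}
Let $P$ and $P'$ be ergodic, and put $D=\|\Sigma^{1/2}-(\Sigma')^{1/2}\|$. We construct, for each $n$, a coupling of the pasts such that
\begin{equation}\label{eq:cost}
\sum_{t\le n}\E|\Delta\lambda_t|^2\le(D^2\theta_d+o(1))\log n .
\end{equation}

We use the conditional central limit theorem \cite{DM}. For a stationary ergodic square integrable MDS with covariance $\Sigma$, adapted to a stationary filtration, it states that
\[
\E\Big\{f\Big(m^{-1/2}\sum_{t=1}^mr_t\Big)\Bigm|\F_0\Big\}\to\int f\,dN(0,\Sigma)\quad\text{in }L^1
\]
for every bounded continuous $f$. The conditional second moments converge by the ergodic theorem, and are bounded by \eqref{eq:mds}. Hence the quadratic Wasserstein distance between this conditional law and $N(0,\Sigma)$ tends to zero in $L^2$. The same holds for $P'$, and the distance between the two normal laws is at most $D$.

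Partition the indices $i\ge0$ into blocks $I_j=\{i:j^2\le i<(j+1)^2\}$. Fix a large integer $j_*$. Up to time $-j_*^2$, take the two solutions conditionally independent given $W$. Then move forward one block at a time. Draw the next block of each solution from its own conditional law, with the two block sums coupled optimally for quadratic cost. Such couplings can be chosen measurably.

This construction preserves both marginal laws. The differences $T_j=\sum_{i\in I_j}\Delta r_{-i}$, $j<j_*$, have mean zero given the joint history before the block, so they are orthogonal. By the preceding Wasserstein bounds,
\[
\E|T_j|^2\le|I_j|(D+\epsilon_j)^2,
\]
where $\epsilon_j\to0$ and $\epsilon_j$ does not depend on $j_*$. The $L^2$ norm of $\sum_ih_{t,i}\Delta r_{-i}$ is thus at most
\[
\Big\{\sum_jh_{t,j^2}^2|I_j|(D+\epsilon_j)^2\Big\}^{1/2}
+C\Big\{\sum_j\sum_{i\in I_j}(h_{t,i}-h_{t,j^2})^2\Big\}^{1/2}
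+C\Big\{\sum_{i\ge j_*^2}h_{t,i}^2\Big\}^{1/2}.
\]
By \eqref{eq:h}, $h_{t,i}/h_{t,j^2}\to1$ as $j\to\infty$, uniformly in $t$ and $i\in I_j$. Any fixed number of blocks contributes $O(t^{-2-2d})$ inside the braces. By \eqref{eq:theta}, the first term is $(D\sqrt{\theta_d}+o(1))t^{-1/2}$ and the second is $o(t^{-1/2})$. Choose $j_*$ so that the third is at most $1/n$ for all $t\le n$. Together with \eqref{eq:dlambda}, this proves \eqref{eq:cost}.

\medskip\noindent\emph{Step 3: a logarithmic cost with a small coefficient is impossible.}
Suppose that $P\ne P'$ and $C_1D^2\theta_d<1/100$. By \eqref{eq:KL}, \eqref{eq:cost} and Markov's inequality, for all large $n$ the coupling satisfies
\begin{equation}\label{eq:small}
\mathcal K_n\le\tfrac14\log n\quad\text{with probability at least }0.9 .
\end{equation}

The filter in $r_t=(1-B)^d\Theta(B)^{-1}\Phi(B)V_t$ is absolutely summable, so $\lambda_t$ is a function of the process $Y_t=(W_t,X_t)$. The two ergodic laws of $\{Y_t\}$ are therefore distinct. By the ergodic theorem, some event depending on $(Y_1,\dots,Y_{n_0})$ has probability at least $39/40$ under $P$ and at most $1/40$ under $P'$. Put $\chi_t=1$ if this event occurs for $(Y_t,\dots,Y_{t+n_0-1})$, and $\chi_t=-1$ otherwise. Define
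\[
E_n^+=\Big\{\sum_{t=1}^j\chi_t>0\text{ for }1\le j\le n\Big\},\qquad
E^-=\Big\{\sum_{t=-n_0-j}^{-n_0}\chi_t<0\text{ for all }j\ge0\Big\}\in\F_0 .
\]
The maximal ergodic inequality gives $P(E_n^+)\ge0.95$ and $P'(E^-)\ge0.95$. In particular, $P(E_n^+\mid\F_0)\ge1/2$ with probability at least $0.9$.

Use the coupling for horizon $n+n_0$. With probability at least $3/4$, the bound in \eqref{eq:small} holds, the second past lies in $E^-$, and the first past gives $E_n^+$ conditional probability at least $1/2$. On this event, the data processing inequality yields
\[
\tfrac14\log(n+n_0)\ge\mathcal K_{n+n_0}\ge\tfrac12\log\frac1{P'(E_n^+\mid\F_0)}-\log2 .
\]
Consequently,
\begin{equation}\label{eq:lower}
P'(E^-\cap E_n^+)\ge\tfrac3{16}(n+n_0)^{-1/2}.
\end{equation}

On the other hand, the shifts of $E^-\cap E_n^+$ to times $s$ and $s'$ are disjoint when $n_0<s'-s\le n$. Otherwise $\sum_{t=s+1}^{s'-n_0}\chi_t$ would be both positive and negative. So at most $n_0+1$ of any $n$ consecutive shifts can occur together. Stationarity gives $P'(E^-\cap E_n^+)\le(n_0+1)/n$, which contradicts \eqref{eq:lower} for large $n$. This proves (a), with $c_*=\pi/(100C_1)$.

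By \eqref{eq:mds}, all the matrices $\Sigma^{1/2}$ lie in a bounded set depending only on $(\tau,K)$. The separation in (a) allows only finitely many of them, and only one when $d$ is small. Every stationary solution is a mixture of ergodic solutions by Section \ref{app:exact}, so (b) follows.

\medskip\noindent\emph{Step 4: Beta fractional noise.}
Let $K=2$ and $p=q=0$, so that $U_t=V_t$. Take the pasts of two stationary solutions conditionally independent given $W$. For each $t\ge1$, generate both observations from one uniform variable by the quantile transform. The Beta family is stochastically increasing in $\lambda$, and $\A_\tau$ is increasing and unbiased. So $\Delta V_t$ has the sign of $\Delta\lambda_t$ and has conditional mean $\Delta\lambda_t$. Hence
\[
u_t:=\E|\Delta V_t|=\E|\Delta\lambda_t| .
\]
We have $\Delta\lambda_t=\Delta V_t-\Delta r_t$, and $e_j<0$ for $j\ge1$. Equations \eqref{eq:theta} and \eqref{eq:diff} therefore give $\sum_{j<t}e_ju_{t-j}\le Ct^{-1/2}$. Convolving with the positive sequence $a_j$,
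\[
u_t\le C\sum_{j<t}a_j(t-j)^{-1/2}=O(t^{d-1/2})\to0 .
\]
Both marginal processes are stationary, so their finite-dimensional distributions agree. This proves (c).

\subsection{Proof of Theorem \ref{thm:mle}}\label{app:mle}
\emph{Bounds on the filter.} The function $T(s)=\log(1-x+xe^s)$ is convex with $T(0)=0$, so $T(s)/s\le T'(s)$. For $j\ge1$,
\[
\int_0^\infty T(s)^je^{-\tau T(s)}\frac{ds}s\le\int_0^\infty u^{j-1}e^{-\tau u}du=\frac{(j-1)!}{\tau^j}.
\]
Thus the first two $\tau$-derivatives of $L_\tau(x)$ are bounded uniformly in $x$ and over $\Xi$.

With $\Pi=\Theta^{-1}\Phi$, we have
\[
\lambda_t(\eta)=\A_\tau(X_t)-\Pi(B)\{\A_\tau(X_t)-b_t\},
\]
in which $X_t$ cancels. The coefficients of $\Pi$ and their first two derivatives decay geometrically, uniformly over $\Xi$. For a suitable $\kappa$, put
\[
Z_t=1+\sum_{j\ge0}\kappa^j\big(|\A_{\tau_0}(X_{t-1-j})|+|W_{t-j}|\big).
\]
Then $\lambda_t(\eta)$ and its first two derivatives are bounded by $CZ_t$. The difference $\lambda_t(\eta)-\tilde\lambda_t(\eta)$ and its gradient are bounded by $C\kappa^tZ_1$. The variable $Z_t$ has an exponential moment, by Lemma \ref{lem:errors}(a), Assumption \ref{as:est}(c) and the geometric decay of $\Psi_j$.

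\emph{Bounds on the likelihood.} With $u_i=\log(\tau\mu_{t,i}(\eta))$,
\[
\Lambda_t(\eta)=\log\Gamma(\tau)+\sum_i\big\{u_i-\log\Gamma(1+e^{u_i})+e^{u_i}\log X_{t,i}\big\}.
\]
This is bounded above by a constant, and it is integrable at $\eta_0$ by \eqref{eq:Y}. Its first two derivatives in $(\tau,\lambda)$ are bounded by $C\{1+\sum_ie^{u_i}\ell(X_{t,i})\}$. It follows that
\begin{equation}\label{eq:init}
\sum_{t\ge1}\sup_\Xi\big(|\tilde\Lambda_t-\Lambda_t|+|\tilde G_t-G_t|\big)\le CZ_1\sum_{t\ge1}\kappa^tZ_t\sum_i\ell(X_{t,i})<\infty\quad\text{a.s.}
\end{equation}
The series converges because the stationary factor $Z_t\sum_i\ell(X_{t,i})$ has an integrable logarithm.

For $|\eta-\eta_0|\le\delta$, we have $e^{u_i}\le C\mu_{t,i}e^{C\delta Z_t}$, where $\mu_t$ is the true conditional mean. Hence
\begin{equation}\label{eq:dom}
|G_t(\eta)|+\|\nabla G_t(\eta)\|\le CZ_t^2e^{C\delta Z_t}\Big\{1+\sum_i\mu_{t,i}\ell(X_{t,i})\Big\}.
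\end{equation}
By \eqref{eq:Y}, this bound is square integrable when $\delta$ is small.

\emph{Consistency.} Jensen's inequality gives $\E\Lambda_t(\eta)\le\E\Lambda_t(\eta_0)$. Equality forces the conditional Dirichlet parameters to agree almost surely. Then $\tau=\tau_0$ and
\begin{equation}\label{eq:ident}
0=\lambda_t(\eta)-\lambda_t=\{I-\Pi_\beta(B)\Psi_{\beta_0}(B)\}r_t+\Pi_\beta(B)\{b_t(\beta)-b_t(\beta_0)\}.
\end{equation}
The first term has mean zero given $W$ and the second is a function of $W$, so both vanish. The errors are uncorrelated with nonsingular covariance, which gives $\Psi_\beta=\Psi_{\beta_0}$. Applying $\Psi_\beta(B)$ to the second term gives $b_t(\beta)=b_t(\beta_0)$. Assumption \ref{as:est}(b),(c) now yields $\beta=\beta_0$.

Since $\Lambda_t$ is continuous and bounded above, each $\eta\ne\eta_0$ has a neighborhood on which $\E\sup\Lambda_t<\E\Lambda_t(\eta_0)$. Compactness, the ergodic theorem and \eqref{eq:init} give $\hat\eta\to\eta_0$ almost surely.

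\emph{Asymptotic normality.} Given $\F_{t-1}$, the model is a regular exponential family whose parameters are smooth in $\eta$. So $G_t(\eta_0)$ is an MDS and $\E\nabla G_t(\eta_0)=-\I$, with integrability supplied by \eqref{eq:dom}.

If $v^T\I v=0$, the derivative of $\tau\mu_t(\eta)$ at $\eta_0$ in direction $v$ vanishes almost surely. Summing its coordinates shows that the $\tau$-component of $v$ is zero. Differentiating the right side of \eqref{eq:ident} then gives $\Pi(B)\dot\Psi(B)r_t+\Pi(B)\dot b_t=0$, where dots denote derivatives in direction $v$. As before, both terms vanish, and Assumption \ref{as:est}(b),(c) gives $v=0$. Thus $\I$ is positive definite.

Expanding the score equation and using \eqref{eq:init}, \eqref{eq:dom} and the uniform ergodic theorem, we obtain
\begin{equation}\label{eq:lin}
\sqrt m(\hat\eta-\eta_0)=\I^{-1}m^{-1/2}\sum_{t=1}^mG_t(\eta_0)+o_p(1).
\end{equation}
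The martingale central limit theorem \cite{HH} gives the normal limit. The uniform ergodic theorem for $G_tG_t^T$, together with \eqref{eq:init}, gives $\hat\I\to\I$.

\subsection{Proof of Theorem \ref{thm:null}}\label{app:null}
Write $G_t=G_t(\eta_0)$. The weights satisfy
\[
w(m,k)\le m^{\gamma-1/2}k^{-\gamma},\qquad km^{-1/2}w(m,k)=\Big(\frac k{m+k}\Big)^{1-\gamma}.
\]
By \eqref{eq:init}, we may replace $\tilde G_t(\hat\eta)$ by $G_t(\hat\eta)$ in $S_{m,k}$. Let $\omega_t(\delta)$ be the supremum of $\|\nabla G_t(\eta)-\nabla G_t(\eta_0)\|$ over $|\eta-\eta_0|\le\delta$. By \eqref{eq:dom}, $\E\omega_t(\delta)\to0$ as $\delta\to0$. When $|\hat\eta-\eta_0|\le\delta$,
\[
\Big|\sum_{t=m+1}^{m+k}\{G_t(\hat\eta)-G_t\}+k\I(\hat\eta-\eta_0)\Big|\le k|\hat\eta-\eta_0|R_{m,k},
\]
where
\[
R_{m,k}=\Big\|\frac1k\sum_{t=m+1}^{m+k}\nabla G_t(\eta_0)+\I\Big\|+\frac1k\sum_{t=m+1}^{m+k}\omega_t(\delta).
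\]
The law of $\sup_{k>k_0}R_{m,k}$ does not depend on $m$. By the ergodic theorem, this supremum is small in probability when $\delta$ is small and $k_0$ is large. For $k\le k_0$, the factor $(k/(m+k))^{1-\gamma}$ tends to zero. Combining these facts with \eqref{eq:lin},
\[
\sup_{k\ge1}w(m,k)\Big|S_{m,k}-\sum_{t=m+1}^{m+k}G_t+\frac km\sum_{t=1}^mG_t\Big|=o_p(1).
\]

On the range $\epsilon\le k/m\le T$, apply the functional central limit theorem for a stationary ergodic square integrable MDS \cite{HH}. Outside this range, the H\'ajek--R\'enyi inequality gives, for $T\ge1$,
\[
P\Big(\sup_{k\le\epsilon m\text{ or }k\ge Tm}w(m,k)\Big|\sum_{t=m+1}^{m+k}G_t\Big|>x\Big)\le\frac C{x^2}\big(\epsilon^{1-2\gamma}+T^{-1}\big).
\]
The weighted training term equals $(k/(m+k))^{1-\gamma}m^{-1/2}\sum_{t\le m}G_t$, whose coefficient has limits at both ends of the range. Letting $\epsilon\to0$ and $T\to\infty$, and using $\hat\I\to\I$, the statistic converges in distribution to
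\[
\sup_{0<s\le N}s^{-2\gamma}(1+s)^{2\gamma-2}|\mathbb B_1(s)-s\mathbb B_2(1)|^2,
\]
where $\mathbb B_1$ and $\mathbb B_2$ are independent standard Wiener processes. The centered Gaussian processes $\mathbb B_1(s)-s\mathbb B_2(1)$ and $(1+s)\mathbb B(s/(1+s))$ have the same covariance. The substitution $u=s/(1+s)$ completes the proof.

\end{document}
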